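# Short Proofs for Weak Mean-Based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Galgana recently proved that when all players use *weak mean-based algorithms* (WMBAs), time-average play concentrates on the *correlated rationalizable set* (CRS), although the last iterate need not. We prove the concentration result in four sentences, directly from the definitions and with no auxiliary lemma, by examining only the first deleted action whose frequency does not vanish. We also reprove the companion theorem that WMBAs and mean-based algorithms have different welfare and revenue guarantees in pay-as-bid auctions. Its original proof relies on five computer-certified instances and on convergence theorems for fictitious play. Ours uses one two-unit auction at two values of a parameter and can be checked by hand.

## 1 Introduction

Predictions about interacting learners are most useful when they assume little about how each one learns. *Mean-based algorithms* (MBAs) [5] give small probability, in every round, to actions that have performed badly on average. The *weak mean-based algorithms* (WMBAs) of Galgana [8] are asked for less: an action that stays behind forever must be played with vanishing frequency. The main theorem of [8] says that this already forces time-average play onto the *correlated rationalizable set* (CRS). Two proofs can be found in that paper, and each needs a separate fact about the game:

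- The stated proof needs a uniform margin by which each deleted action loses.
- A shorter proof, implicit in the analysis of welfare, needs the characterization of the CRS as a largest fixed point.

The paper then shows that welfare guarantees, unlike rationalizability, change when MBAs are replaced by WMBAs. That proof is computer-assisted. This leads to our question:

*Can both conclusions be reached directly from the definitions, by arguments a reader can check unaided?*

### 1.1 Contributions

We prove both theorems as stated in [8], without assuming any result of that paper.

**Rationalizability.** We prove the main theorem by taking one limit for one action (Theorem 1). Table 1 compares the three proofs. The earlier ones are not long, and our saving over the shorter is modest: we keep its limit step and remove its one lemma.

**Consequences for markets.** The saving is larger for the separation theorem (Theorem 2). We replace the imported theory of fictitious play (FP) by an explicit Lyapunov function (Proposition 1), and the certified linear programs by arithmetic in a $2\times4$ table. Our instances differ from those of [8], so we do not reproduce its numerical values.

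**Table 1:** What each proof of concentration uses. Section numbers refer to [8].

| Ingredient | Stated proof (B.2) | Implicit proof (B.1, C.3) | This paper |
|---|---|---|---|
| Uniform-margin lemma | ✓ | ✗ | ✗ |
| Splitting the empirical distribution and bounding the error | ✓ | ✗ | ✗ |
| Fixed-point characterization of the CRS | ✗ | ✓ | ✗ |
| Compactness is applied to | every deleted action | every persistent action | one action |

## 2 Related Work

**Mean-based learning.** MBAs are due to Braverman, Mao, Schneider, and Weinberg [5], and their convergence to the CRS to Bichler, Durmann, and Oberlechner [3]. Our model is that of [8], and our Theorems 1 and 2 are its Theorems 1 and 4. We also borrow its last-iterate example and its device of following a schedule with a fallback. Our auction is a variant of its Example 4.

**Rationalizability and equilibrium.** Correlated rationalizability is due to Brandenburger and Dekel [4], and stage-by-stage arguments for adaptive learning appear in Milgrom and Roberts [12]. The closest argument to ours is in the proofs of Proposition 6 and Corollary 2 of [8]. They show that the actions with nonvanishing frequency form a set in which every action best responds to a belief on the set, and that every such set lies in the CRS. Nisan and Zerah [13, Lemma 4.1] prove an analogue of the first step for pure dominance, and Esponda and Pouzo [7] use self-justified sets in misspecified learning. Selecting the first deleted action is the textbook way to show that Nash equilibria survive iterated dominance [9]. We combine that selection with the limit step of [8].

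**Fictitious play.** Berger [2] proved geometrically that FP converges in nondegenerate $2\times n$ games, and [8] transfers this to MBAs through Leslie and Collins [10]. Viossat and Zapechelnyuk [14, Section 3.4] point out that transfers to perturbed FP call for extra structure, such as a Lyapunov function. Our reduction to the plane follows Berger, and our interpolation and treatment of critical values follow Benaïm, Hofbauer, and Sorin [1]. Liang, Mohammadi, and Zhang [11] revisit $2\times n$ games in the same coordinates. We have not compared our argument with their full proof and claim no priority for the Lyapunov function.

## 3 Model

**Game.** Player $n\in[N]$ has a finite action set $\mathcal A_n$ and payoff $u_n:\mathcal A\to[0,1]$, where $\mathcal A\doteq\prod_n\mathcal A_n$. We extend payoffs to distributions by taking expectations. For a possibly correlated belief $\mathbf q\in\Delta(\mathcal A_{-n})$, let $\mathrm{BR}_n(\mathbf q)\doteq\arg\max_{a\in\mathcal A_n}u_n(a,\mathbf q)$.

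**Learning.** In round $t$, player $n$ picks $p_{n,t}\in\Delta(\mathcal A_n)$ and observes the reward vector $u_n(\cdot,\mathbf p_{-n,t})$, where $\mathbf p_t\doteq\prod_np_{n,t}$. A learning algorithm chooses each strategy from the earlier reward vectors. Its properties are required on all sequences of vectors in $[0,1]^{\mathcal A_n}$, called *reward histories*.

**Empirical strategies.** Let $\bar{\mathbf p}_T\doteq T^{-1}\sum_{t\le T}\mathbf p_t$, with marginals $\bar p_{n,T}$ and $\bar{\mathbf p}_{-n,T}$. Let $U_{n,T}(a)$ be the total reward of action $a$ through round $T$, which in the game equals $Tu_n(a,\bar{\mathbf p}_{-n,T})$. The *gap* of $a$ is

$$\delta_{n,T}(a)\doteq \frac{\max_{a'}U_{n,T}(a')-U_{n,T}(a)}{T}.$$

We call $a$ *persistent* if $\bar p_{n,T}(a)\not\to0$.

**Definition 1 (Mean-based algorithm).** An algorithm is an MBA if there is a nonincreasing $\gamma_T\to0$ such that $p_{n,T+1}(a)\le\gamma_T$ whenever $\delta_{n,T}(a)>\gamma_T$.

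**Definition 2 (Weak mean-based algorithm).** An algorithm is a WMBA if every action $a$ satisfies

$$\liminf_{T\to\infty}\delta_{n,T}(a)>0\implies\bar p_{n,T}(a)\to0.\tag{1}$$

Every MBA is a WMBA, since it sends the probability of such an action, and hence its frequency, to zero. The *dynamics* of a class arise when all players use algorithms from it.

**No regret.** An algorithm has no regret if its total reward through round $T$ is at least $\max_aU_{n,T}(a)-o(T)$. The corresponding subclasses are $\mathrm{MBA}_{\mathrm{NR}}$ and $\mathrm{WMBA}_{\mathrm{NR}}$. Along a path of play, all players meet this condition exactly when every limit point $\boldsymbol\mu$ of $\bar{\mathbf p}_T$ is a *coarse correlated equilibrium* (CCE), that is, $u_n(\boldsymbol\mu)\ge u_n(a,\boldsymbol\mu_{-n})$ for all $n$ and $a$.

## 4 Guarantees

We begin with the main theorem (Section 4.1). We then state the two tools needed for the auctions (Sections 4.2 and 4.3).

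### 4.1 Rationalizability

Start from $\mathcal A_{n,0}\doteq\mathcal A_n$, write $\mathcal A_{-n,k}\doteq\prod_{n'\ne n}\mathcal A_{n',k}$, and delete actions in stages:

$$\mathcal A_{n,k+1}\doteq\{a\in\mathcal A_{n,k}: a\in\mathrm{BR}_n(\mathbf q)\text{ for some }\mathbf q\in\Delta(\mathcal A_{-n,k})\}.\tag{2}$$

The CRS $\tilde{\mathcal A}\doteq\prod_n\tilde{\mathcal A}_n$ is formed by the actions that are never deleted.

**Theorem 1.** *In every finite game, $\bar{\mathbf p}_T(\tilde{\mathcal A})\to1$ under WMBA dynamics. The same can fail for $\mathbf p_T(\tilde{\mathcal A})$.*

The idea is that no persistent action can be the first persistent action deleted. Such an action best responds to a limit of the opponents' empirical play, and everything used in that limit is still available at its stage (Section A).

### 4.2 Limits of Empirical Strategies

To separate the classes, we need a sharper restriction on MBAs. Consider two players with $\tilde{\mathcal A}_1=\{L,H\}$, and let $g(b)\doteq u_1(H,b)-u_1(L,b)$. A *Nash coupling* is a joint distribution whose marginals form a Nash equilibrium.

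**Proposition 1.** *Suppose that, for all but finitely many $x\in[0,1]$, player 2 has a unique best response $b(x)$ to $xH+(1-x)L$, and $g(b(x))\ne0$. Then, under MBA dynamics, every limit point of $\bar{\mathbf p}_T$ is a Nash coupling.*

We prove Proposition 1 by tracking the frequency $x$ of $H$ and its average advantage $z$ over $L$. In the limit, the energy $\max\{z,0\}-xz-\int_0^xg(b(\xi))\,d\xi$ falls whenever player 1's empirical strategy is not a best response (Section B.1).

### 4.3 Welfare Extrema

For a linear objective $f$, the *worst* and *best extrema* of a class are the infimum and supremum of $\liminf_Tf(\bar{\mathbf p}_T)$ over profiles of algorithms in it. To attain particular values, we use a variant of the constructions in [8, Section C.1]. Say that $\boldsymbol\mu$ *uses* $a\in\mathcal A_n$ if $\mu_n(a)>0$, and *justifies* it if $a\in\mathrm{BR}_n(\boldsymbol\mu_{-n})$.

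**Proposition 2.** *Take a nonempty finite set of targets in $\Delta(\mathcal A)$ with rational probabilities, such that every action used by a target is justified by some target. Then some profile of WMBAs makes $\liminf_Tf(\bar{\mathbf p}_T)$ equal to the smallest target value, for every linear $f$. These algorithms have no regret if all targets are CCEs, and they are MBAs if there is only one target.*

The players visit the targets in turn, and each switches to Hedge if it observes anything unexpected (Section B.2).

## 5 Examples

**Multi-unit auctions.** In the pay-as-bid (PAB) auction of [8], two bidders compete for $M$ identical units. Bidder $n$ has nonincreasing unit values $v_{n,j}$ and submits nonincreasing integer bids with $0\le b_{n,j}<v_{n,j}$. The top $M$ bids win and are paid. Ties, including ties at zero, go to a uniformly random subset of the tied bids. A bidder's utility is the value won minus the payment. Welfare is the total value won, revenue the total payment, and bidders' surplus their difference. All are divided by the maximum welfare, which affects none of our comparisons.

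**Theorem 2.** *For each of welfare and revenue, some PAB instance gives $\mathrm{MBA}$, $\mathrm{WMBA}$, $\mathrm{MBA}_{\mathrm{NR}}$, and $\mathrm{WMBA}_{\mathrm{NR}}$ four different worst extrema. For each of welfare, revenue, and bidders' surplus, some PAB instance gives WMBA a strictly larger best extremum than MBA.*

**Example 1.** $M=2$, $v_1=(2.2,\,2)$, and $v_2=(12,\,d)$.

The choice $d=1$ separates all three best extrema. The choice $d=1.2$ separates the worst extrema, as Table 2 shows (Section C).

**Table 2:** Worst extrema for $d=1.2$, before normalization. The *loss* is $6\times(14.2-\text{welfare})$, so a larger loss is worse.

| Class | Revenue | Loss |
|---|---|---|
| $\mathrm{MBA}_{\mathrm{NR}}$ | $207/86$ | $103/43$ |
| $\mathrm{MBA}$ | $199/86$ | $131/43$ |
| $\mathrm{WMBA}_{\mathrm{NR}}$ | in $(1,\,8/5]$ | in $[13/2,\,20)$ |
| $\mathrm{WMBA}$ | $1$ | $20$ |

## 6 Discussion

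Concentration on the CRS needs no estimate because the two definitions fit together: condition (1) supplies exactly the belief that rule (2) asks for. The separation of the classes takes more work, but it already occurs with two units and a bidder who has two rationalizable bids. Our energy function depends on that last feature, and it does not address MBA extrema in larger games.

## AI Use Statement

This paper, including its proofs, was written by Anthropic's Claude. No code was run, and no claim depends on a computer calculation.

# Appendix

Section A is the entire proof of the main theorem. Sections B and C are needed only for Theorem 2.

## A Guarantees

**Theorem 1.** *In every finite game, $\bar{\mathbf p}_T(\tilde{\mathcal A})\to1$ under WMBA dynamics. The same can fail for $\mathbf p_T(\tilde{\mathcal A})$.*

*Proof.* If $\bar{\mathbf p}_T(\tilde{\mathcal A})\not\to1$, then one of the finitely many deleted actions is persistent, so choose a persistent $a\in\mathcal A_{n,k}\setminus\mathcal A_{n,k+1}$ with $k$ minimal over all players. By (1) and compactness, there is a subsequence along which $\delta_{n,T}(a)\to0$ and $\bar{\mathbf p}_{-n,T}$ converges to some $\mathbf q$. Then $a\in\mathrm{BR}_n(\mathbf q)$ by continuity, and $\mathbf q\in\Delta(\mathcal A_{-n,k})$ because every action deleted earlier has vanishing frequency. Hence $a\in\mathcal A_{n,k+1}$ by (2), a contradiction.

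For the second claim, let one player with two actions choose $a_2$ in rounds $1,2,4,8,\dots$ and an action with zero gap in all other rounds. On any reward history, an action whose gap is eventually positive is played $O(\log T)$ times, so this is a WMBA. With $u(a_1)=1$ and $u(a_2)=0$, the CRS is $\{a_1\}$, and $\mathbf p_T(\tilde{\mathcal A})=0$ whenever $T$ is a power of two. $\square$

## B Limits of Empirical Strategies and Welfare

From here on, we use an immediate consequence of (2): a best response to a belief on the CRS is never deleted. Thus, for play on the CRS, only deviations within the CRS need checking.

### B.1 Proof of Proposition 1

**Proposition 1.** *Suppose that, for all but finitely many $x\in[0,1]$, player 2 has a unique best response $b(x)$ to $xH+(1-x)L$, and $g(b(x))\ne0$. Then, under MBA dynamics, every limit point of $\bar{\mathbf p}_T$ is a Nash coupling.*

*Proof.* Let $K$ consist of $0$, $1$, and the exceptional values of $x$. Off $K$, the best response $b(x)$ is locally constant.

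*Limit paths.* Put $x_T\doteq\bar p_{1,T}(H)$ and $z_T\doteq g(\bar p_{2,T})$. Let $c$ be the piecewise linear curve that passes through $(x_T,z_T)$ at time $s_T\doteq\sum_{t\le T}1/t$. Its velocity on $(s_T,s_{T+1})$ is

$$\big(p_{1,T+1}(H)-x_T,\ \ g(p_{2,T+1})-z_T\big),\tag{3}$$

so it is bounded and Lipschitz. For any $\tau_j\to\infty$, the Arzelà–Ascoli theorem gives a subsequence along which $c(\tau_j+\cdot)$ converges uniformly on $[0,1]$ to a Lipschitz *limit path* $(x,z)$. We claim that

$$\dot x=1-x\ \text{ if }z>0,\qquad \dot x=-x\ \text{ if }z<0,\qquad \dot z=g(b(x))-z\ \text{ if }x\notin K.\tag{4}$$

By Theorem 1, an action of player 1 outside $\{L,H\}$ best responds to no limit point of $\bar p_{2,T}$, so its gap is eventually bounded away from zero. Fix a compact time interval on which $z>0$. On the corresponding rounds, for large $j$, the gap of $L$ is at least $z_T$ and is also bounded away from zero. Definition 1 gives $p_{1,T+1}(H)\to1$ uniformly on those rounds, and integrating (3) gives the first equation. The second is symmetric.

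For the third, Theorem 1 gives $\bar p_{1,T}=x_TH+(1-x_T)L+o(1)$. On a compact time interval on which $x\notin K$, the gaps of player 2's actions other than $b(x)$ are therefore bounded away from zero for large $j$. Hence $g(p_{2,T+1})\to g(b(x))$ uniformly there, and we integrate (3) again.

*Energy.* Write $z^+\doteq\max\{z,0\}$ and define

$$w\doteq z^+-xz\ge0,\qquad G(x)\doteq\int_0^xg(b(\xi))\,d\xi,\qquad E\doteq w-G(x).$$

Almost everywhere on a limit path,

$$\frac{d}{ds}z^+=(x+\dot x)\dot z,\qquad\frac{d}{ds}G(x)=(z+\dot z)\dot x,\qquad z\dot x=w.$$

The first identity follows from (4) where $z\ne0$, and the second where $x\notin K$. In the remaining cases both sides vanish almost everywhere, since a Lipschitz function has derivative zero almost everywhere on each level set. The third follows from (4) where $z\ne0$ and is trivial where $z=0$. Therefore

$$\dot E=(x+\dot x)\dot z-(x\dot z+z\dot x)-(z+\dot z)\dot x=-2w\le0.\tag{5}$$

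Suppose $E$ is constant on a time interval of positive length. Then $w=0$ on it, by (5) and continuity. Also $x\in K$ on it. Otherwise $x\notin K$ on a subinterval, where $0<x<1$ and $w=0$ force $z=0$, while (4) gives $\dot z=g(b(x))\ne0$. The constant value of $E$ thus lies in the finite set $-G(K)$.

*Convergence of the energy.* Suppose that the bounded Lipschitz function $e(s)\doteq E(c(s))$ has no limit. Choose $\liminf e<\alpha<\beta<\limsup e$ with $\alpha\notin-G(K)$. There are times $\tau_j\to\infty$ at which $e=\alpha$ and after which $e\ge\alpha$ until it reaches $\beta$. Each such crossing lasts at least some fixed $\eta\in(0,1]$. On a resulting limit path, $E$ starts at $\alpha$ and is at least $\alpha$ on $[0,\eta]$. By (5) it is constant there, contradicting $\alpha\notin-G(K)$. So $e$ converges, and $E$ is constant on every limit path.

*Equilibrium.* Every limit point of $(x_T,z_T)$ starts a limit path, so it has $w=0$ and $x\in K$. Since $K$ is finite and $x_{T+1}-x_T\to0$, the sequence $x_T$ converges. Now let $\boldsymbol\mu$ be a limit point of $\bar{\mathbf p}_T$. It is supported on the CRS, and $w=0$ says that $\mu_1$ best responds to $\mu_2$. Since the whole sequence $\bar p_{1,T}$ tends to $\mu_1$, condition (1) shows that $\mu_2$ uses only best responses to $\mu_1$. $\square$

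### B.2 Proof of Proposition 2

**Proposition 2.** *Take a nonempty finite set of targets in $\Delta(\mathcal A)$ with rational probabilities, such that every action used by a target is justified by some target. Then some profile of WMBAs makes $\liminf_Tf(\bar{\mathbf p}_T)$ equal to the smallest target value, for every linear $f$. These algorithms have no regret if all targets are CCEs, and they are MBAs if there is only one target.*

*Proof. Schedule.* For each target, fix a finite word of pure profiles with exactly its frequencies. In phase $j$, take the next target in cyclic order and repeat its word, at least once, until $\bar{\mathbf p}_T$ is within $1/j$ of it. Every target is then a limit point. At the end of each word, $\bar{\mathbf p}_T$ lies in the convex hull of the targets. Words have bounded length, so every limit point lies there too. This gives the value of $\liminf_Tf(\bar{\mathbf p}_T)$.

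Along the schedule, (1) holds because each action is either never played or justified by a limit point. If the targets are CCEs, so is every point of their convex hull, and no player has regret. With one target, $\bar{\mathbf p}_T$ converges to it, so the gaps of all scheduled actions are bounded by some nonincreasing $\gamma'_T\to0$.

*Other histories.* Each player follows the schedule while its reward vectors are the ones the schedule generates. After a discrepancy, a player with $m\ge2$ actions uses Hedge on its whole history:

$$p_{n,T+1}(a)\propto\exp\big(\eta_{T+1}U_{n,T}(a)\big),\qquad\eta_t\doteq\sqrt{8\ln m/t}.$$

Run from the first round, this rule has regret $O(\sqrt{T\ln m})$ on every history of rewards in $[0,1]$ [6, Theorem 2.3]. It also satisfies $p_{n,T+1}(a)\le\exp(-\sqrt T\,\delta_{n,T}(a))$, so it is an MBA with $\gamma_T=T^{-1/4}$.

On a history with a discrepancy, our algorithm agrees with Hedge in all but finitely many rounds, so it satisfies (1) and has no regret. With one target, Definition 1 holds on all histories with threshold $\max\{\gamma'_T,T^{-1/4}\}$. $\square$

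## C Instances

### C.1 The Auction

We first find the CRS of Example 1. We write the bid vector $(i,j)$ as $ij$ and omit the normalization. Bidder 1 has five bids. Its utilities, multiplied by 30, are below, where the columns are bidder 2's bids and $k\ge2$. Columns $11$ and $k1$ are absent when $d=1$.

| | $00$ | $10$ | $11$ | $k0$ | $k1$ |
|---|---|---|---|---|---|
| $00$ | 65 | 44 | 0 | 44 | 0 |
| $10$ | 56 | 36 | 24 | 36 | 18 |
| $11$ | 66 | 46 | 35 | 36 | 24 |
| $20$ | 26 | 6 | 6 | 6 | 6 |
| $21$ | 36 | 21 | 16 | 6 | 6 |

Bid $11$ strictly dominates $20$ and $21$. It also beats $10$ unless the belief is concentrated on the columns $k0$, in which case $00$ beats $10$. Only $L\doteq00$ and $H\doteq11$ remain. Against these, bidder 2 gains by lowering any first bid above 2 to 2. Its other bids earn:

| | $00$ | $10$ | $11$ | $20$ | $21$ |
|---|---|---|---|---|---|
| against $L$ | $10+d/6$ | $11+d/3$ | $10+d$ | $10+d/3$ | $9+d$ |
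| against $H$ | $0$ | $22/3$ | $9+d/6$ | $10$ | $10+(d-1)/3$ |

Here $10$ strictly dominates $00$. Table 3 records what is left. For its last row, note that the maximum welfare $14.2$ comes from giving each bidder one unit. Welfare falls by $10$ if bidder 1 takes both units, and by $2.2-d$ if bidder 2 does.

**Table 3:** The remaining game for $d=1.2$. Pairs list the values at $L$ and at $H$. For $d=1$, only columns $10$ and $20$ exist, and their losses at $L$ become $2.4$.

| Bidder 2's bid $b$ | $10$ | $11$ | $20$ | $21$ |
|---|---|---|---|---|
| $30\,g(b)$ | $2$ | $35$ | $-8$ | $24$ |
| $15\times$ bidder 2's advantage over bid $20$ | $15,\ -40$ | $12,\ -12$ | $0,\ 0$ | $-3,\ 1$ |
| Revenue | $1,\ 2$ | $2,\ 2$ | $2,\ 3$ | $3,\ 3$ |
| Loss | $2,\ 20$ | $6,\ 11$ | $2,\ 0$ | $6,\ 2$ |

If $H$ has probability $x$, bidder 2 compares $15-55x$, $12-24x$, $0$, and $4x-3$. For $d=1.2$, its best response runs through $10,11,20,21$, changing at $x=3/31$, $1/2$, and $3/4$. For $d=1$, it changes from $10$ to $20$ at $x=3/11$. Since $g$ takes both signs, nothing further is deleted, and Table 3 is the CRS. Since $g$ is nonzero in every column, Proposition 1 applies.

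### C.2 Proof of Theorem 2

**Theorem 2.** *For each of welfare and revenue, some PAB instance gives $\mathrm{MBA}$, $\mathrm{WMBA}$, $\mathrm{MBA}_{\mathrm{NR}}$, and $\mathrm{WMBA}_{\mathrm{NR}}$ four different worst extrema. For each of welfare, revenue, and bidders' surplus, some PAB instance gives WMBA a strictly larger best extremum than MBA.*

*Proof.* **Best extrema.** Let $d=1$. The unique equilibrium plays $H$ with probability $3/11$ and $20$ with probability $1/5$. Every Nash coupling therefore puts mass at least $3/11-1/5>0$ on $(H,10)$ and at least $8/11-1/5>0$ on $(L,10)$.

At $(L,10)$, $(L,20)$, $(H,10)$, $(H,20)$, bidders' surplus falls short of $14.2$ by $1.4$, $2.4$, $16/3$, $3$. With Table 3, this shows that each objective $f$ has a unique worst cell: $(L,10)$ for revenue, and $(H,10)$ for welfare and surplus.

The Nash couplings form a segment with rational endpoints. Let $\boldsymbol\mu$ be an endpoint maximizing $f$. By Proposition 1, the MBA best extremum is at most $f(\boldsymbol\mu)$. Form two targets from $\boldsymbol\mu$ by moving the mass of the worst cell, changing only bidder 2's bid in the first and only bidder 1's bid in the second. Both have value above $f(\boldsymbol\mu)$. The first keeps $\mu_1$ and so justifies $10$ and $20$. The second keeps $\mu_2$ and so justifies $L$ and $H$. By Proposition 2, the WMBA best extremum exceeds $f(\boldsymbol\mu)$.

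**Worst extrema.** Let $d=1.2$. We verify Table 2.

*MBA and $\mathrm{MBA}_{\mathrm{NR}}$.* The only equilibrium in which bidder 1 does not mix is $(H,21)$. If bidder 1 mixes, then $g$ averages to zero, so bidder 2 mixes $20$ with another bid. This gives two more equilibria: $x=1/2$ with probability $8/43$ on $11$, and $x=3/4$ with probability $1/4$ on $21$.

The couplings of the equilibrium with $x=1/2$ are indexed by their mass $s\in[0,8/43]$ on $(H,11)$. Their masses on $(L,11)$, $(H,20)$, and $(L,20)$ are $8/43-s$, $1/2-s$, and $1/2-8/43+s$. Hence

$$\text{revenue}=\tfrac52-s,\qquad\text{loss}=\tfrac{75}{43}+7s.$$

The CCE conditions against deviating to $L$ and to $20$ are

$$35s-8\left(\tfrac12-s\right)\ge0,\qquad12\left(\tfrac8{43}-s\right)-12s\ge0.$$

They force $s=4/43$. This coupling, which we call $\boldsymbol\pi$, is the product of the equilibrium strategies and so is a CCE.

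Couplings of the other two equilibria lie in columns $20$ and $21$. For $x=3/4$, each of $(L,20)$ and column $21$ has mass at most $1/4$, so revenue is at least $11/4$ and loss at most $2$. The cell $(H,21)$ meets the same bounds. All these couplings are better than $\boldsymbol\pi$ in both objectives. So the worst Nash coupling has $s=8/43$, and the worst one that is a CCE is $\boldsymbol\pi$. Proposition 1, together with Proposition 2 for a single target, gives the first two rows of Table 2.

*WMBA.* By Theorem 1, no limit point has revenue below $1$ or loss above $20$. Take as targets $\boldsymbol\pi$ and the point masses at $(L,10)$ and $(H,10)$. The first justifies $L$, $H$, and bidder 2's bids $11$ and $20$, and the second justifies $10$. Proposition 2 attains both bounds.

*$\mathrm{WMBA}_{\mathrm{NR}}$.* Let $\boldsymbol\nu_x$ put masses $\frac45(1-x)$, $\frac15(1-x)$, and $x$ on $(L,10)$, $(L,20)$, and $(H,11)$. In the units of Table 3, bidder 1 gains $(1-x)(\frac45\cdot2-\frac15\cdot8)=0$ by deviating to $H$, and $-35x$ by deviating to $L$. Bidder 2 earns $12-24x$, exactly what the fixed bid $11$ earns. So $\boldsymbol\nu_x$ is a CCE for $3/31\le x\le1/2$.

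Since $\boldsymbol\nu_{3/31}$ justifies $10$, Proposition 2 applies to the three CCEs $\boldsymbol\pi$, $\boldsymbol\nu_{3/31}$, and $\boldsymbol\nu_{1/2}$. The last has revenue $8/5$ and loss $13/2$, which gives the closed ends of the intervals in Table 2. For the open ends, every limit point lies in the compact set of CCEs supported on the CRS. On the CRS, revenue $1$ occurs only at the point mass $(L,10)$, and loss $20$ only at the point mass $(H,10)$. Neither is a CCE, since bidder 1 prefers $H$ at the first and bidder 2 prefers $20$ at the second.

The four entries in each column of Table 2 are therefore correct and strictly ordered. $\square$
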